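# The Accuracy Cost of Crowding: Sharp Bounds for Fixed-Segment Weak Labeling of Multiple Events in Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Sound event datasets are often annotated by asking whether an event is present in each segment of a fixed length. Martinsson et al. (2025) found the maximum expected accuracy $f^*(\gamma)$ of such labels for one isolated event, when the annotator must hear a fraction $\gamma$ of it. They proposed $f^*(\gamma)$ as an upper bound for all recordings, and left both this claim and the accuracy for closely spaced events open. We resolve both questions. We give a closed-form accuracy for any number of events with arbitrary lengths and spacing, and we determine its exact supremum for $M$ events. This supremum exceeds $f^*(\gamma)$ for every $M\ge2$, so the proposed bound is false in general. We then prove the corrected bound $\max\{f^*(\gamma),\rho\}$, where $\rho$ is the event density. It holds for all recordings of local density at most $\rho$, and for Poisson onsets with mean density $\rho$ and any duration distribution. In both settings, $f^*(\gamma)$ is an upper bound if and only if $\rho\le f^*(\gamma)$.

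## 1 Introduction

Marking the onset and offset of every sound in a recording is expensive. Large datasets such as AudioSet (Gemmeke et al., 2017) instead use fixed-length weak labeling (FIX), which cuts the recording into equal segments and gives each one a presence or absence label. Since the cuts ignore event boundaries, some time is mislabeled even by a consistent annotator. Such imprecision affects the models trained on the labels (Hershey et al., 2021).

Martinsson et al. (2025, Theorems 1–3) computed the expected accuracy of a segment that overlaps a single event. They showed that the best segment length gives

$$f^*(\gamma)=1-2\gamma\left(\sqrt{4\gamma^2+4\gamma+2}-2\gamma-1\right).$$

Their formula extends to several events only when no segment can touch two of them. On the basis of simulations, they suggested that $f^*(\gamma)$ bounds the accuracy for every distribution of recordings.

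Crowding has two opposing effects. Nearby events share a presence label, so less silence is mislabeled. On the other hand, a segment can be almost filled by fragments of two events, neither of which is recognized. We determine the balance between these effects.

Our contributions are:

- A closed-form expected label accuracy with no restriction on the number, lengths or spacing of the events (Theorem 1).
- The exact supremum of the accuracy for $M$ events, of which $f^*(\gamma)$ is the case $M=1$ (Theorem 2).
- The exact density up to which $f^*(\gamma)$ is an upper bound, both in the worst case (Theorem 3) and for randomly placed events with arbitrary durations (Theorem 4).

## 2 Problem Setting

The annotator model and the accuracy measure are those of Martinsson et al. (2025), including the multiple-event versions used in their simulations. We write $x_+=\max(x,0)$ and $x\wedge y=\min(x,y)$.

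### 2.1 The Assumed Data Distributions

A *finite recording* consists of disjoint intervals $e_1,\dots,e_M$, called events, with lengths $d_i>0$. The gap between $e_i$ and $e_{i+1}$ has length $g_i>0$. As in the earlier analysis, the ends of the recording are far from the events.

In a *Poisson recording*, sounds start at the points of a Poisson process of rate $\lambda$ on $\mathbb R$. Their durations are independent copies of a positive random variable $D$ with finite mean. Overlapping sounds are merged into one event. The fraction of time covered by events is

$$\rho=1-e^{-\lambda\mathbb ED}.$$

This is the long-recording limit of placing sounds uniformly at random.

### 2.2 The Assumed Annotator Model

Fix a presence criterion $\gamma\in(0,1]$. A query segment $q=(t-w,t)$ of length $w$ is labeled present if $|e_i\cap q|\ge\gamma d_i$ for some event $e_i$. Otherwise it is labeled absent.

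### 2.3 Label Accuracy

Suppose events cover length $m$ of $q$. The label accuracy $F$ is $m/w$ for a presence label and $1-m/w$ for an absence label.

We write $\mathrm{Acc}(w)$ for the expectation of $F$ given that $q$ overlaps an event. For a finite recording, $t$ is uniform over the positions with overlap. For a Poisson recording, $q$ is fixed and the recording is random.

## 3 The Label Accuracy of FIX Weak Labeling

Section 3.1 gives the exact accuracy and optimizes it for a given number of events. Section 3.2 bounds it in terms of event density.

### 3.1 The Expected Label Accuracy for Multiple Events

A segment that contains a whole event is always labeled present. As a result, only neighboring events interact, however long the segment is. For $u,v,g\in[0,1]$, define

$$\phi(u,v,g)=g+(1-2g)(u+v+g-1)_++(u+g-1)_+^2+(v+g-1)_+^2. \tag{1}$$

**Theorem 1.** For a finite recording, let $u_i=(\gamma d_i/w)\wedge1$ and $\hat g_i=(g_i/w)\wedge1$, with $u_{M+1}=u_1$ and $\hat g_M=1$. Then

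$$\mathrm{Acc}(w)=1-\frac{\sum_{i=1}^M\left[w\,\phi(u_i,u_{i+1},\hat g_i)+(d_i-w)\mathbf 1\{\gamma d_i>w\}\right]}{\sum_{i=1}^M\left[d_i+w\hat g_i\right]}. \tag{2}$$

*Proof.* See Appendix A.1. We assign each absence label to the gap that its segment meets or to the event that contains it. ∎

**Theorem 2.** The supremum of $\mathrm{Acc}(w)$ over all recordings with $M$ events and all $w>0$ is

$$f_M^*(\gamma)=\begin{cases}1-\dfrac{\gamma}{M+2\gamma},&M\text{ even},\\[3mm] 1-\dfrac{2\gamma}{M+2\gamma+\sqrt{(M+2\gamma)^2+1}},&M\text{ odd}.\end{cases}$$

This is strictly increasing in $M$, and $f_1^*=f^*$.

*Proof.* See Appendix A.2. We reduce to runs of touching events and optimize their lengths. ∎

### 3.2 The Maximum Expected Label Accuracy given the Event Density

The recordings that approach $f_M^*$ have tightly packed events. We say that a finite recording has *local density at most* $\rho$ if

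$$\frac{d_i+d_{i+1}}{d_i+d_{i+1}+2g_i}\le\rho\qquad\text{for all }i<M.$$

**Theorem 3.** For $0<\rho<1$, the supremum of $\mathrm{Acc}(w)$ over all finite recordings of local density at most $\rho$ and all $w>0$ is $\max\{f^*(\gamma),\rho\}$.

*Proof.* See Appendix A.3. For each gap, only the shortest permitted length and the isolated case need to be checked. ∎

Theorem 3 does not apply to Poisson recordings, which contain arbitrarily short gaps at every rate. Our main result is that the same bound holds for them with the mean density.

**Theorem 4.** For every Poisson recording, every $\gamma\in(0,1]$ and every $w>0$,

$$\mathrm{Acc}(w)\le\max\{f^*(\gamma),\rho\}.$$

Moreover, $\mathrm{Acc}(w)\to\rho$ as $w\to\infty$. Hence, whatever the duration distribution, $f^*(\gamma)$ bounds the accuracy for all segment lengths if and only if

$$\lambda\,\mathbb ED\le-\ln\left(1-f^*(\gamma)\right). \tag{3}$$

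If $\rho\ge f^*(\gamma)$, then $\sup_w\mathrm{Acc}(w)=\rho$, and no finite $w$ attains it.

*Proof.* See Appendix A.4. Onsets that create short gaps also create long merged events. We balance the errors on those events against the gain from the short gaps. ∎

In summary, FIX can exceed the single-event optimum on a Poisson recording only when labeling all of time as present is better still.

## 4 Results

Take $\gamma=1/2$, two events of length $1$ separated by $0.1$, and $w=1$. Theorem 1 gives $\mathrm{Acc}=1-0.68/3.1\approx0.781$, which is above $f^*(1/2)\approx0.764$. Table 1 evaluates the general formulas.

| $\gamma$ | $f^*$ (also the critical density) | $f_2^*$ | $f_3^*$ | Critical $\lambda\mathbb ED$ |
|---|---|---|---|---|
| 0.1 | 0.928 | 0.955 | 0.969 | 2.63 |
| 0.25 | 0.849 | 0.900 | 0.930 | 1.89 |
| 0.5 | 0.764 | 0.833 | 0.877 | 1.44 |
| 1 | 0.675 | 0.750 | 0.802 | 1.13 |

*Table 1: Values from Theorems 2 and 4.*

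The multiple-event simulations of Martinsson et al. (2025) correspond to $\lambda\mathbb ED\approx0.3$ and $0.5$. Both satisfy (3) for every $\gamma$, which agrees with their finding no violation of the bound.

## 5 Related Work

### 5.1 Weak Labeling of Events in Time

The closest work is Martinsson et al. (2025). Their Theorems 1 and 3 are the case $M=1$ of our Theorems 1 and 2. Their Section 4.4 leaves the multiple-event formula open, and their discussion leaves the upper bound unproved. We know of no later solution to either problem.

Martinsson et al. (2024) study adaptive segments empirically. Interval recording in behavioral research has been analyzed with alternating renewal processes (Pustejovsky and Swan, 2015), but there any overlap produces a presence label.

### 5.2 Merged Events and Busy Periods

The events of a Poisson recording are the busy periods of an M/G/∞ queue (Takács, 1962; Hall, 1988). Lemma 2 below collects known ideas about them. Makowski (2001) gives the geometric-sum representation and a comparison between duration distributions. The supermultiplicative tails of geometric sums appear in Brown (1990), and the exponential estimate is of Cramér–Lundberg type. We include short proofs of the forms we need. We also use the standard single-crossing argument for monotone likelihood ratios (Karlin, 1968).

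## 6 Discussion

**Implications for Practical Annotation.** For sounds with Poisson onsets that cover at most two thirds of the time, $f^*(\gamma)$ is a valid ceiling for every annotator criterion and duration distribution. For sounds that come in bouts, it need not be. Equation (2) can then be evaluated on a small strongly labeled sample to choose $w$.

**Limitations and Future Directions.** When $\rho<f^*(\gamma)$, Theorem 4 does not identify the best accuracy at that particular density. However, the constant $f^*(\gamma)$ cannot be lowered, since it is approached with constant durations as $\lambda\to0$. All our results concern a deterministic annotator whose label is applied to the whole segment. Combining the labels of overlapping segments is a separate problem.

## 7 Conclusions

The accuracy of FIX weak labeling has a closed form for every configuration of events. The single-event optimum is not a universal upper bound, and it fails already for two events. It remains valid exactly up to event density $f^*(\gamma)$, both under a local density constraint and for Poisson onsets.

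## References

- M. Brown. Error bounds for exponential approximations of geometric convolutions. *Annals of Probability*, 18(3):1388–1402, 1990.
- J. F. Gemmeke et al. Audio Set: An ontology and human-labeled dataset for audio events. *ICASSP*, 2017.
- P. Hall. *Introduction to the Theory of Coverage Processes*. Wiley, 1988.
- S. Hershey et al. The benefit of temporally-strong labels in audio event classification. *ICASSP*, 2021.
- S. Karlin. *Total Positivity*. Stanford University Press, 1968.
- A. M. Makowski. On a random sum formula for the busy period of the M|G|∞ queue with applications. ISR Technical Report 2001-9, University of Maryland, 2001.
- J. Martinsson, O. Mogren, M. Sandsten and T. Virtanen. From weak to strong sound event labels using adaptive change-point detection and active learning. arXiv:2403.08525, 2024.
- J. Martinsson, T. Virtanen, M. Sandsten and O. Mogren. The accuracy cost of weakness: A theoretical analysis of fixed-segment weak labeling for events in time. *TMLR*, 2025. arXiv:2502.09363.
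- J. E. Pustejovsky and D. M. Swan. Four methods for analyzing partial interval recording data, with application to single-case research. *Multivariate Behavioral Research*, 2015.
- L. Takács. *Introduction to the Theory of Queues*. Oxford University Press, 1962.

## A Appendix

Throughout, let $\epsilon=1-f^*(\gamma)$, $\beta=\epsilon/\gamma$ and $\mu_c=(1-\epsilon)/\beta$. Direct substitution gives

$$\epsilon=\tfrac12-\tfrac\beta2-\tfrac{\beta^2}8,\qquad \mu_c=1+\gamma+\tfrac\beta4=\tfrac1\beta-\gamma=\tfrac12+\sqrt{\tfrac14+(\gamma+\tfrac12)^2}. \tag{4}$$

Thus $\beta$ decreases and $\epsilon$ increases with $\gamma$, and both equal $2\sqrt{10}-6$ at $\gamma=1$. This fact, and Cauchy–Schwarz with the vector $(3/5,4/5)$, give

$$\epsilon\le1/3.08,\qquad\mu_c\ge1.08+\gamma,\qquad\mu_c\ge1.2+0.8\gamma. \tag{5}$$

### A.1 Proof of Theorem 1

Rescale time so that $w=1$. A gap longer than $1$ can be shortened to $1$, since this removes only positions without overlap. The two unbounded gaps together contribute the same as one gap of length $1$ between $e_M$ and $e_1$. The positions with overlap therefore have measure $\sum_i(d_i+\hat g_i)$.

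Let $m(t)$ be the covered length of the segment $(t-1,t)$. Then

$$1-F=(1-m)+(2m-1)\mathbf 1\{\text{absent}\}.$$

Since $\int m\,dt=\sum_i d_i$, the first term integrates to $\sum_i\hat g_i$ over the positions with overlap.

A segment labeled absent contains no whole event. It therefore lies inside an event or meets exactly one gap. Segments inside $e_i$ are labeled absent exactly when $\gamma d_i>1$, and they then contribute $d_i-1$.

Now place gap $i$ at $(0,g)$, and put $u=u_i$, $v=u_{i+1}$ and $s=1-g$. A segment meets this gap and is labeled absent exactly when $1-u<t<g+v$. On this range, $m=s+(g-t)_++(t-1)_+$. The integral of $2m-1$ over the range is

$$(2s-1)(u+v-s)_++(u-s)_+^2+(v-s)_+^2=\phi(u,v,g)-g.$$

Summing the contributions gives (2). ∎

### A.2 Proof of Theorem 2

**1. Properties of $\phi$.** For $0\le\eta\le\epsilon$, define

$$\Delta_\eta(u,v,g)=\phi(u,v,g)-\eta g-\frac{\eta(u+v)}{2\gamma}.$$

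**Lemma 1.** Let $s=1-g$.

(a) If $u+v\le s$, then $\phi=g$. If $u+v\ge s$, then
$$\phi=\tfrac12+(u-\tfrac12)^2+(v-\tfrac12)^2-(s-u)_+^2-(s-v)_+^2.$$
In particular, $\phi$ is nondecreasing in $g$.

(b) If $g\le1/2$, then $\phi\ge g$ and $\phi$ is convex in $(u,v)$.

(c) The ratio $[\phi(u,v,1)-\phi(u,v,g)]/(1-g)$ is nonincreasing in $g\in[0,1)$.

(d) We have $\Delta_\eta(u,v,1)\ge0$, and $\Delta_\eta(u,v,g)/(1-g)$ is nondecreasing in $g\in[0,1)$.

*Proof.* Part (a) follows from $x_+^2=x^2-(-x)_+^2$, and (b) is immediate from (1).

The ratio in (c) is continuous. For $s\le u+v$ it equals $[(s-u)_+^2+(s-v)_+^2]/s$. For $s\ge u+v$ it equals $1-[1-\phi(u,v,1)]/s$, where $\phi(u,v,1)\le1$. Both expressions are nondecreasing in $s$.

For (d), equation (4) gives

$$\Delta_\eta(u,v,1)\ge\Delta_\epsilon(u,v,1)=(u-\tfrac12-\tfrac\beta4)^2+(v-\tfrac12-\tfrac\beta4)^2. \tag{6}$$

Finally, $\Delta_\eta(u,v,g)/(1-g)$ equals $\Delta_\eta(u,v,1)/(1-g)+\eta$ minus the ratio in (c). ∎

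With $w=1$, we have $(d_i-1)\mathbf 1\{\gamma d_i>1\}\ge\eta(d_i-u_i/\gamma)$. Theorem 1 therefore shows that

$$\sum_i\Delta_\eta(u_i,u_{i+1},\hat g_i)\ge0\quad\Longrightarrow\quad\mathrm{Acc}\le1-\eta. \tag{7}$$

**2. The upper bound.** Put $\beta_n=(1-f_n^*)/\gamma$ and $N=n+2\gamma$. For even $n$ we have $\beta_n=1/N$, and for odd $n$ we have $1/(N+1)<\beta_n<1/N$. Hence $\beta_n$ is strictly decreasing, with $\beta_1=\beta<1$.

Take $\eta=\gamma\beta_M$. By Lemma 1(c), $\Delta_\eta$ lies above its chord between $g=0$ and $g=1$. It is thus enough to prove the hypothesis of (7) when every $\hat g_i$ is $0$ or $1$.

The events then form runs separated by gaps of length $1$. Write $x_i=u_i-\frac12$. The sum in (7) splits over the runs, and a run of $n\le M$ events contributes at least

$$\tfrac12+x_1^2+x_n^2+\sum_{i<n}(x_i+x_{i+1})_+-\beta_n\sum_{i\le n}x_i-\tfrac12\beta_nN. \tag{8}$$

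For even $n$, apply $x_+\ge\beta_nx$ to the terms with odd $i$ in the first sum, and drop its other terms. Then (8) is at least $\frac12-\frac12\beta_nN=0$.

For odd $n$, apply $x_+\ge\beta_nx/2$ to every term in the first sum. Then (8) is at least

$$\tfrac12+(x_1^2-\tfrac12\beta_nx_1)+(x_n^2-\tfrac12\beta_nx_n)-\tfrac12\beta_nN\ \ge\ \tfrac12-\tfrac18\beta_n^2-\tfrac12\beta_nN=0.$$

**3. Sharpness.** Equality holds for a single run with $d_i=u_i/\gamma$, where $x_i=0$ for even $M$ and $x_i=(-1)^{i-1}\beta_M/4$ for odd $M$. Since (2) is continuous in the gaps, positive gaps tending to zero approach $f_M^*$. ∎

### A.3 Proof of Theorem 3

Let $w=1$ and $\eta=\min(\epsilon,1-\rho)$. We show that every summand in (7) is nonnegative. Lemma 1(d) covers the case $\hat g_i=1$.

Otherwise, let $u=u_i$, $v=u_{i+1}$ and $\bar u=(u+v)/2$. The density condition gives

$$\hat g_i\ge g_0:=\frac{\eta\bar u}{(1-\eta)\gamma}.$$

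By Lemma 1(d), it suffices to show that $\Delta_\eta(u,v,g_0)=\phi(u,v,g_0)-g_0$ is nonnegative. For $g_0\le1/2$, this is Lemma 1(b). For $g_0>1/2$, we use $\mu_c\ge(1+\sqrt2)/2$ and $\eta\le\epsilon$ to get

$$\phi(u,v,g_0)\ge\phi(u,v,\tfrac12)\ge\tfrac12+2(\bar u-\tfrac12)_+^2\ge2(\sqrt2-1)\bar u\ge\bar u/\mu_c\ge g_0.$$

For sharpness, one event attains $f^*$. To approach $\rho$, take $M$ events of length $\rho$, gaps of length $1-\rho$, and $w=2$. Every segment between the first onset and the last offset contains a whole event and has accuracy $\rho$. The remaining positions with overlap have bounded measure, so $\mathrm{Acc}\to\rho$ as $M\to\infty$. ∎

### A.4 Proof of Theorem 4

We first bound the tail of the merged event length and state the inequality to be proved. We then treat high, intermediate and low densities separately.

Choose the time unit so that $\lambda=1$, and let $L=\mathbb ED$ and $\bar\rho=1-\rho=e^{-L}$. We use the standard description of the M/G/∞ queue (Takács, 1962; Hall, 1988). Gaps and events alternate and have independent lengths. A gap $G$ is exponential with mean $1$, and the event lengths are copies of a variable $B$ with mean $b=\rho/\bar\rho$.

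Let $U,V$ be independent copies of $\gamma B$, independent of $G$, and put

$$\pi(x)=\mathbb E(U-x)_+,\qquad\mu=\mathbb EU,\qquad z=\gamma b.$$

In the present unit, $\mu=z$. When we change the unit below, $\mu$ and $\pi$ are rescaled, while $z$ remains the same number. Note that $\rho\ge f^*$ if and only if $z\ge\mu_c$.

**1. The tail of a merged event.**

Let $\vartheta>0$ solve $\int_0^Le^{(\vartheta-1)x}dx=1$, and put $\tau=\vartheta b$.

**Lemma 2.** In any time unit, and for all $x,y\ge0$,

$$\pi(x+y)\ge\frac\rho\mu\,\pi(x)\pi(y),\qquad\pi(x)\ge\mu e^{-\tau x/\mu}. \tag{9}$$

Moreover,

$$1\le\tau\le\min\{1.2+0.62\vartheta,\ 1.36+0.36\vartheta\}. \tag{10}$$

*Proof.* The inequalities (9) are scale invariant, so we work with $\lambda=1$. Let $T(x)=\bar\rho\,\mathbb E(B-x)_+$, so that $\pi(x)=\mu T(x/\gamma)/\rho$.

If the process starts empty at time $0$, then time $x$ is uncovered with probability $p(x)=\exp(-\int_0^x\mathbb P(D>y)\,dy)$. Conditioning on the start of the current event gives

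$$1-p(x)=\int_0^xp(x-y)\,\mathbb P(B>y)\,dy.$$

Integration by parts turns this into

$$T(x)=p(x)-\bar\rho+\int_0^xT(x-y)\,(-p'(y))\,dy. \tag{11}$$

The kernel has mass $\rho<1$, so the unique bounded solution is $T(x)=\mathbb P(X_1+\dots+X_N>x)$. Here all variables are independent, $\mathbb P(N\ge n)=\rho^n$, and $\mathbb P(X_i>x)=(p(x)-\bar\rho)/\rho$.

After a partial sum first exceeds $x$, the remaining terms form an independent copy of the whole sum. Thus $T(x+y)\ge T(x)T(y)$, which is the first inequality in (9).

Next, $p(x)\ge\max(e^{-x},\bar\rho)$, with equality when $D\equiv L$. Hence $T\ge T_0$, where $T_0$ corresponds to constant durations. Put $\psi(x)=e^{\vartheta x}T_0(x)$.

On $[0,L]$, the function $\psi(x)=e^{\vartheta x}(\rho-\bar\rho x)$ is strictly log-concave. For $x\ge L$, equation (11) expresses $\psi(x)$ as a weighted average of its values on $(x-L,x)$. The smallest minimizer of $\psi$ on an interval $[0,K]$ with $K>L$ can therefore lie in neither $(0,L)$ nor $[L,K]$. So $\psi\ge\psi(0)=\rho$, which is the second inequality in (9).

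Finally, $L=\ln\vartheta/(\vartheta-1)$, read as $1$ at $\vartheta=1$. Therefore

$$\tau=e^{\vartheta L}-\vartheta=\exp\left(1+\int_0^1\ln(1-s+s\vartheta)\,ds\right)-\vartheta.$$

A geometric mean of positive affine functions is concave, so $\tau$ is concave in $\vartheta$. Since $\tau$ is positive on $(0,\infty)$, it is nondecreasing, and its limit at $0$ is $1$. Its tangent at $\vartheta=0.4$ has intercept $1.194\ldots$ and slope $0.618\ldots$. Its tangent at $\vartheta=1$ has intercept $e/2$ and slope $e/2-1$. This proves (10). ∎

We put $\sigma=z/\tau=\gamma/\vartheta$. Multiplying (10) by $\sigma$ gives

$$z\le\min\{1.2\sigma+0.62\gamma,\ 1.36\sigma+0.36\gamma\}. \tag{12}$$

**2. The error per event.**

Write $\hat U=(U/w)\wedge1$, and define $\hat V$ and $\hat G$ similarly. Theorem 1 and the renewal–reward theorem give

$$1-\mathrm{Acc}(w)=\frac{\mathcal E}{b+1-e^{-w}},\qquad\mathcal E=w\,\mathbb E\phi(\hat U,\hat V,\hat G)+I, \tag{13}$$

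where $I=\mathbb E[(B-w)\mathbf 1\{\gamma B>w\}]\ge\pi(w)/\gamma$.

We also need a second expression for $\mathcal E$. With $Q(x)=\mathbb P(G+U>x)$,

$$w(\mathcal E-1)=\int_0^w\left[2x\,\mathbb P(U>x)-Q(x)\right]Q(w-x)\,dx+wI. \tag{14}$$

To see this, first label every segment as present, including those without overlap. The error per event is then $\mathbb EG=1$. Each absence label removes its uncovered time from the error and adds its covered time, both divided by $w$. There are three contributions.

- *Uncovered time.* From a typical uncovered point, the distances to the two ends of its gap are independent unit exponentials. A segment extending $x$ to the left and $w-x$ to the right is therefore labeled absent with probability $Q(x)Q(w-x)$.
- *Covered time next to a gap.* A segment that meets a gap and reaches depth $x$ into the event on a given side is labeled absent with probability $\mathbb P(U>x)Q(w-x)$. It has covered time $x$ on that side, and there are two sides.
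- *Segments inside an event.* These contribute $I$.

This proves (14). It also shows that $|\mathcal E-1|$ is at most the expected measure of positions labeled absent per event. That measure is at most $\mathbb E(U+G+V-w)_++I$, which tends to $0$ as $w\to\infty$. Hence $\mathrm{Acc}(w)\to1-1/(b+1)=\rho$.

By (13), it remains to prove that $\mathcal E\ge1$ when $z\ge\mu_c$, and that

$$\mathcal E\ge\beta z+\epsilon(1-e^{-w})\qquad\text{when }z<\mu_c. \tag{15}$$

Put $z_1=0.93+0.62\gamma$. By (5), $z_1<\mu_c$.

**3. High density: $z\ge z_1$.**

Here $b\ge1.55$, so $1/\rho\le5/3$. By (12), $\sigma\ge0.775$, so $\vartheta\le\gamma/0.775$. Then (10) and (5) give

$$\tau\le\min\{1.2+0.8\gamma,\ 1.36+0.47\gamma\}\le\mu_c. \tag{16}$$

Let $\kappa=\min(1,z/\mu_c)$. Let $\mathcal E_\kappa$ be the error per event when every gap is multiplied by $\kappa$ and the event lengths are unchanged. We first prove that

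$$\mathcal E_\kappa\ge\kappa. \tag{17}$$

In Steps 3a and 3b, use $\kappa$ as the time unit. The modified gaps then have mean $1$, so (14) applies. Also $\mu=z/\kappa\ge\mu_c$, and $\theta:=\tau/\mu\le1$. In particular, $\pi(x)\ge\mu e^{-x}$.

**3a. Reduction to a linear inequality.** The integral in (14) equals $\mathbb E\int_a^w[2x\mathbb P(U>x)-Q(x)]\,dx$ with $a=(w-G-V)_+$. It is therefore enough to prove, for each fixed $a\in[0,w)$, that

$$\int_a^w2x\,\mathbb P(U>x)\,dx+\frac w\gamma\pi(w)\ge\int_a^wQ(x)\,dx. \tag{18}$$

Put $\ell=w-a$, $Y=1-e^{-\ell}$ and $h=2-1/\gamma$. Integration by parts shows that the left side is $2a\pi(a)+2\int_a^w\pi-hw\pi(w)$. The right side is $\Pi(a)-\Pi(w)$, where

$$\Pi(x)=\mathbb E(G+U-x)_+=(1+\mu)e^{-x}+\int_0^xe^{-g}\pi(x-g)\,dg.$$

Since $\pi$ is nonincreasing, this formula gives $\Pi(w)\ge e^{-\ell}\Pi(a)+Y\pi(w)$. By (9), we also have $\pi(a-g)\le\rho^{-1}e^{\theta g}\pi(a)$. Thus

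$$\Pi(a)\le(1+\mu)e^{-a}+\alpha\pi(a),\qquad\alpha:=\tfrac53\int_0^ae^{-(1-\theta)g}dg\le\tfrac53a.$$

Consequently, (18) follows from

$$(2a-\alpha Y)\pi(a)+2\int_a^w\pi+(Y-hw)\pi(w)\ge(1+\mu)e^{-a}Y. \tag{19}$$

If $\gamma\le1/2$, then $h\le0$ and all three terms on the left are nonnegative. The middle term is at least $2\mu e^{-a}Y$, and $\mu\ge1$, so (19) holds.

**3b. Proof of (19) for $\gamma>1/2$.** Now $0<h\le1$. Put

$$c=2-\frac h2=1+\frac1{2\gamma},\qquad k=\min\left\{1,\frac{2a-\alpha Y}{cY}\right\},$$

and consider

$$kcY\pi(a)+(1-k)\int_a^w(2-h+he^{a-x})\pi(x)\,dx. \tag{20}$$

Using $\pi(x)\ge\mu e^{-x}$ and $1-e^{-2\ell}\ge Y$, we see that (20) is at least $c\mu e^{-a}Y$. Since $\mu\ge\mu_c\ge2\gamma$, this is at least the right side of (19).

Subtract (20) from the left side of (19). In the difference, $\pi(a)$ and $\pi(x)$ for $x<w$ have nonnegative coefficients. The difference is therefore at least $R\,\pi(w)$, where

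$$R=2a-\alpha Y+2\ell+Y-hw-kcY-(1-k)\left[(2-h)\ell+hY\right].$$

We show that $R\ge0$.

*Case (i): $k<1$.* Here $kcY=2a-\alpha Y$, so $R\ge k(\ell+Y)-ha$. Also,

$$k(\ell+Y)=\frac{2a-\alpha Y}{c}\left(1+\frac\ell Y\right)\ge\frac a{3c}(1+5e^{-\ell})(1+\ell).$$

We have $(1+5e^{-\ell})(1+\ell)\ge9/2$. For $\ell\le1$, the product is at least $1+10/e$. For $1\le\ell\le3.5$, convexity and the tangent at $2$ give $5(1+\ell)e^{-\ell}\ge5e^{-2}(7-2\ell)\ge3.5-\ell$. For $\ell\ge3.5$, the bound is immediate.

Since $hc=2h-h^2/2\le3/2$, it follows that $R\ge0$.

*Case (ii): $k=1$.* Here $\gamma R=a+\ell-AY$, where $A=\gamma\alpha+\frac12$. This is nonnegative if $A\le1$. If $A>1$, minimizing over $\ell$ shows that it suffices to prove

$$A-1-\ln A\le a. \tag{21}$$

For $1\le A\le4$, convexity and the two endpoint values give $A-1-\ln A\le\frac35(A-\frac12)\le a$.

For $A\ge4$, inequality (21) follows from $\gamma\alpha\le a+1.6$, which we now prove. The bound is immediate for $\gamma\le0.6$. For $\gamma>0.6$, put $r=5\gamma/3$. Then

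$$\gamma\alpha-a\le\int_0^\infty\left(re^{-(1-\theta)g}-1\right)_+dg=\frac{r-1-\ln r}{1-\theta}.$$

The numerator is at most $0.4(\gamma-0.6)$, by convexity and the values at $\gamma=0.6$ and $\gamma=1$. By (5) and (16), the denominator is at least $(0.53\gamma-0.28)/2.08\ge(\gamma-0.6)/4$. The ratio is thus at most $1.6$. This completes the proof of (17).

**3c. Restoring the gaps.** Return to the unit with $\lambda=1$. If $z\ge\mu_c$, then $\kappa=1$ and (17) is the required inequality.

Otherwise, for a gap of length $g$, let $\hat g=(g/w)\wedge1$ and

$$H(g)=w\,\mathbb E\Delta_\epsilon(\hat U,\hat V,\hat g)+I-\beta\pi(w).$$

Since $z=w\mathbb E\hat U+\pi(w)$, inequality (15) says that $\mathbb EH(G)\ge0$. By (17) and $\beta z=(1-\epsilon)\kappa$,

$$\mathbb EH(\kappa G)=\mathcal E_\kappa-\beta z-\epsilon\,\mathbb E(\kappa G\wedge w)\ge0.$$

Because $I\ge\beta\pi(w)$, Lemma 1(d) shows that $H(g)/(1-g/w)$ is nondecreasing on $[0,w)$ and that $H\ge0$ on $[w,\infty)$. Hence there is $g_0\in[0,w]$ with $H\le0$ before $g_0$ and $H\ge0$ after it. The ratio $J$ of the density of $G$ to that of $\kappa G$ is increasing. Therefore

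$$\mathbb EH(G)=\mathbb E\left[J(\kappa G)H(\kappa G)\right]\ge J(g_0)\,\mathbb EH(\kappa G)\ge0.$$

**4. An auxiliary bound for the remaining densities.**

For $\omega\ge0$, put $y=1-e^{-\omega}$ and $\Gamma(\omega)=(1+\beta/4)y+\gamma y^2$. By (4),

$$\mathbb E(G\wedge\tfrac w2)-\epsilon(1-e^{-w})=\beta\,\Gamma(w/2). \tag{22}$$

Let $\omega_1=2.3(z_1-0.36\gamma)/1.36$. Let $P$ be the piecewise linear function through $(0,0)$, $(\gamma,\gamma)$ and $(\omega_1,z_1)$ that is constant after $\omega_1$. Since $\gamma<z_1<\omega_1$, it is nondecreasing and concave.

**Lemma 3.** $\Gamma\ge P$.

*Proof.* By (4) and (5), $\Gamma\ge(1.2-0.2\gamma)y+\gamma y^2$.

First let $\omega\le\gamma$. Since $\omega/y\le1+\omega/2+\omega^2/12$, it is enough to show that

$$0.2-0.2\gamma+\gamma y-\omega/2-\omega^2/12\ge0.$$

The left side is concave in $\omega$ and nonnegative at $0$. At $\omega=\gamma$ it equals $0.2+0.3\gamma-\gamma^2/12-\gamma e^{-\gamma}$. This function is convex on $[0,1]$, with value $0.0207\ldots$ and derivative $-0.0195\ldots$ at $\gamma=0.6$. It is therefore positive on $[0,1]$.

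Next let $\omega=\omega_1$. Then $y$ is concave in $\gamma$, with values $0.792\ldots$ at $\gamma=0$ and $0.866\ldots$ at $\gamma=1$. So $y\ge0.79+0.07\gamma$, and

$$\Gamma(\omega_1)-z_1\ge1.2y+\gamma y(y-0.2)-z_1\ge0.018-0.07\gamma+0.096\gamma^2>0.$$

Finally, $\Gamma$ is increasing. It is concave on $[\gamma,\infty)$, because there $e^\omega\Gamma''\le4\gamma e^{-\gamma}-1-2\gamma\le4\gamma/(1+\gamma)-1-2\gamma<0$. The lemma follows. ∎

**5. Intermediate density: $\gamma\le z\le z_1$.**

Put $\xi=w/\sigma$. We have $P(2.3(z-0.36\gamma)/1.36)\ge z$ at $z=\gamma$ and at $z=z_1$, and hence on the whole interval by concavity. By (12), $P(2.3\sigma)\ge z$. Lemma 3 and the concavity of $P$ then give

$$\Gamma(w/2)\ge z\min(1,\xi/4.6).$$

By (22), inequality (15) will therefore follow from

$$\mathcal E\ge\mathbb E(G\wedge\tfrac w2)+\beta z\,(1-\xi/4.6)_+. \tag{23}$$

Use $w$ as the time unit, so that $\pi(x)\ge\mu e^{-\xi x}$ and $\mu\xi=\tau\ge1$. By Lemma 1(a), replacing $G$ with $G\wedge\frac12$ can only decrease $\mathcal E$. It thus suffices to prove, for each $g\in[0,\frac12]$, that

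$$X:=\mathbb E\phi(\hat U,\hat V,g)-g+\pi(1)/\gamma\ \ge\ \beta\mu\,(1-\xi/4.6)_+. \tag{24}$$

Since $X\ge0$ by Lemma 1(b), we may assume that $\xi\le4.6$.

**5a. Expressing $X$ through $\pi$.** Put $s=1-g$. We have

$$\mathbb E(\hat U+\hat V-s)_+=\mathbb E(U+V-s)_+-2\pi(1),\qquad\mathbb E(\hat U-s)_+^2=2\int_s^1\pi-2g\pi(1).$$

By (1), it follows that $X=\Lambda+(1/\gamma-2)\pi(1)$, where

$$\Lambda=(1-2g)\,\mathbb E(U+V-s)_++4\int_s^1\pi.$$

Lemma 1(b) shows that $\Lambda\ge2\pi(1)$.

**5b. Bounding $\Lambda$.** Let $\chi(v)=e^{-\xi(s-v)_+}/\xi+(v-s)_+$. This function is continuously differentiable, with $\chi''(v)=\xi e^{-\xi(s-v)}\mathbf 1\{v<s\}$ almost everywhere. Taylor's formula gives

$$\mathbb E\chi(V)=\chi(0)+\mu\chi'(0)+\int_0^s\chi''\pi\ge e^{-\xi s}(1/\xi+\mu+\mu\xi s).$$

Using (9) and $\mu\ge1/\xi$, we obtain

$$\begin{aligned}\mathbb E(U+V-s)_+&=\mathbb E\left[\pi((s-V)_+)+(V-s)_+\right]\\&\ge\mathbb E\chi(V)+(\mu-1/\xi)e^{-\xi s}\ \ge\ \mu(2+\xi s)e^{-\xi s}.\end{aligned}$$

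Hence $\Lambda\ge\mu e^{-\xi}C(g)$, where

$$C(g)=(1-2g)(2+\xi-\xi g)e^{\xi g}+4\int_0^ge^{\xi x}dx.$$

We have $C'(g)=\xi e^{\xi g}[\xi(1-2g)(1-g)-1]$, and the bracket decreases on $[0,\frac12]$. The minimum of $C$ is therefore at an endpoint:

$$C(g)\ge C_0:=\min\left\{2+\xi,\ 4(e^{\xi/2}-1)/\xi\right\}.$$

Note that $0\le C_0\le7$.

**5c. Proving (24).** We claim that $X\ge1.54\,\beta\mu\,C_0e^{-\xi}$.

If $\gamma\ge1/2$, then $\Lambda\ge2\pi(1)$ gives $X\ge\Lambda/(2\gamma)$. By (5), $1/(2\gamma)=\beta/(2\epsilon)\ge1.54\beta$.

If $\gamma\le1/2$, then $X\ge\mu e^{-\xi}(C_0+1/\gamma-2)$, so we need $(C_0+1/\gamma-2)/\beta\ge1.54C_0$. This inequality is linear in $C_0$ and holds at $C_0=0$. At $C_0=7$, equations (4) and (5) show that its left side is at least $(5+1/\gamma)(1.2+1.8\gamma)>14$. This proves the claim.

Finally, $1.54C_0e^{-\xi}$ is the minimum of the two convex functions

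$$1.54(2+\xi)e^{-\xi}\qquad\text{and}\qquad6.16\int_{1/2}^1e^{-\xi x}dx.$$

Their tangents at $\xi=3.4$ and $\xi=3.17$ are at least $1.046-0.227\xi$ and $1.005-0.218\xi$, respectively. Both lines lie above $1-\xi/4.6$ on $[0,4.6]$. This proves (24), and hence (15).

**6. Low density: $z\le\gamma$.**

Here $b\le1$, so $\bar\rho\ge1/2$. Use $w$ as the time unit, and let $\nu$ denote the previous value of $w$. Then $G$ has rate $\nu$, and $\mu=z/\nu$.

Let $m=\mathbb E\hat U=\mu-\pi(1)$. By Lemma 1(a), Lemma 1(b) and Jensen's inequality, the difference between the two sides of (15) is, in this unit, at least

$$S=\mathbb E\phi(m,m,G\wedge\tfrac12)-\beta m-\epsilon\,\mathbb E(G\wedge1)+\frac{1-\epsilon}\gamma\,\pi(1).$$

**6a. The case $m\le1/2$.** By Lemma 1(b) and (22), $\nu S\ge\beta[\Gamma(\nu/2)-\nu m]$. This is nonnegative by Lemma 3, since $\nu m\le\min(\nu/2,\gamma)$.

**6b. The case $m=1/2+\delta$ with $\delta>0$.** Now $\nu\le z/m\le2\gamma$. Lemma 1(a) and (6) give

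$$S=2(\delta-\tfrac\beta4)^2+\epsilon\,\mathbb E(1-G)_+-2\,\mathbb E(\tfrac12-\delta-G)_+^2+\frac{1-\epsilon}\gamma\,\pi(1).$$

We use three estimates, the last of which follows from (9):

$$\mathbb E(1-G)_+=1-\frac{1-e^{-\nu}}{\nu}\ge\frac\nu{2+\nu},$$

$$2\,\mathbb E(\tfrac12-\delta-G)_+^2\le\tfrac23\nu(\tfrac12-\delta)^3\le\tfrac16\nu(\tfrac12-\delta),$$

$$\pi(1)\ge\frac\rho\mu\,\pi(\tfrac12)^2\ge\frac{\bar\rho\,\nu}{\gamma}\delta^2\ge\frac{\nu\delta^2}{2\gamma}.$$

Together with $\nu\le2\gamma$ and $1-\epsilon\ge2/3$, they yield

$$\frac S\nu\ge\frac{(\delta-\beta/4)^2}\gamma+\frac{\delta^2}{3\gamma^2}+\frac\delta6+\frac{\beta\gamma}{2+2\gamma}-\frac1{12}. \tag{25}$$

If $\gamma\le1/4$, then $\beta\ge0.6$. Drop the term $\delta/6$ and minimize over $\delta$. The right side of (25) is then at least

$$\frac{\beta^2}{16\gamma(1+3\gamma)}+\frac{\beta\gamma}{2+2\gamma}-\frac1{12}\ge\frac{0.36}{28\gamma}+0.24\gamma-\frac1{12}>0,$$

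where the last step is the AM–GM inequality.

If $\gamma\ge1/4$, drop the term $\delta^2/(3\gamma^2)$ and minimize over $\delta$. The right side of (25) is then at least

$$\frac\beta{24}-\frac\gamma{144}+\frac{\beta\gamma}{2+2\gamma}-\frac1{12}.$$

This is nonnegative exactly when $(12+\gamma)(1+\gamma)/\beta\le6+78\gamma$. By (4), the left side is a product of positive, increasing, convex functions, so it is convex. It is therefore enough to check the endpoints. At $\gamma=1/4$ the inequality reads $25.28\ldots\le25.5$, and at $\gamma=1$ it reads $80.1\ldots\le84$. Thus $S\ge0$.

**7. Combining the cases.**

Steps 3, 5 and 6 prove (15) for all $z<\mu_c$. Hence $\mathrm{Acc}(w)\le f^*(\gamma)$ whenever $\rho<f^*(\gamma)$.

For $\rho\ge f^*(\gamma)$, Step 3 gives $\mathcal E\ge1$. By (13), $1-\mathrm{Acc}(w)>1/(b+1)=1-\rho$ for every finite $w$. Together with the limit in Step 2, this proves Theorem 4. ∎
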